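# Numerical methods for relatively strongly monotone variational inequalities with weakly bounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We enlarge the class of non-smooth, relatively strongly monotone variational inequalities that admit the $O(M^2/(\mu N))$ estimate of Stonyakin, Titov, Makarenko and Alkousa. Their relative boundedness condition is replaced by its weak (Minty) form, which only bounds the operator pointwise in the local norm of the prox-function. The operator need not be potential or continuous. For every separable prox-function with positive second derivatives on a box, and every bounded convex feasible set in that box, the estimate is preserved up to one logarithmic factor. For a wide class of kernels, including the Shannon, Tsallis, Burg and Fermi–Dirac entropies, a simpler method needs no logarithm. Both theorems contain the original estimate, with its constant, as a special case. An example shows that without the product structure the complexity can be polynomial in the dimension.

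## 1. Introduction and problem statement

First-order methods suit large problems because their guarantees depend little on the dimension. Such guarantees require the operator to match the geometry used by the method. Relative smoothness [2] and relative Lipschitz continuity [3, 4] express this match through a convex prox-function $d$ and its Bregman divergence
$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$

Stonyakin, Titov, Makarenko and Alkousa [1] studied operators $g$ on a convex set $Q$ that are relatively $\mu$-strongly monotone and relatively $M$-bounded:
$$\langle g(y)-g(x),y-x\rangle\ge\mu V(y,x)+\mu V(x,y),\tag{1}$$
$$\langle g(x),x-y\rangle\le M\sqrt{2V(y,x)}.\tag{2}$$
By Theorem 1 of [1], $N$ steps of mirror descent with the weights of [5] give
$$\operatorname{Gap}(\widehat x):=\sup_{u\in Q}\langle g(u),\widehat x-u\rangle\le\frac{2M^2}{\mu(N+1)},\qquad \widehat x=\sum_{k=1}^N\frac{2k\,x_k}{N(N+1)}.\tag{3}$$

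The order of (3) is optimal, but condition (2) is restrictive. Together with (1) it forces $V(x,y)+V(y,x)\le4M^2/\mu^2$ on $Q$. For the entropy on the open simplex, for instance, no operator satisfies both conditions.

Sharper results are available for the smooth class of [1], see [6, 7]. In the non-smooth case, Antonakopoulos, Belmega and Mertikopoulos [8] bound the operator in local norms. They also require $V(y,x)\ge\frac K2\|y-x\|_x^2$ for all $y$, which brings back (2). Alkousa and Stonyakin [9] replace $M$ by global norms of the subgradients along the trajectory, which can be arbitrarily large in our setting. Purely local bounds are known to suffice for self-concordant prox-functions and short steps [10], but this excludes even the Shannon entropy.

We evaluate the operator in (2) at the other end of the segment, as one does when passing from strong to weak solutions.

**Definition 1.** An operator $g$ is *weakly relatively $M$-bounded* if, for all $x,y$,
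$$\langle g(y),x-y\rangle\le M\sqrt{2V(y,x)}.\tag{4}$$

For monotone $g$, (2) implies (4). Condition (4) does not control the length of a mirror step, so the proof of (3) no longer applies. Nevertheless, if $d$ is separable and (1), (4) hold on a box in $\mathbb R^n$ containing a bounded set $Q$, we obtain
$$\operatorname{Gap}(\widehat x)=O\!\left(\frac{M^2\ln(2nN)}{\mu N}\right).$$
For the standard entropies we obtain $O(M^2/(\mu N))$. Both methods evaluate the operator once per iteration. The main tool is Lemma 2, which allows large coordinates of a monotone operator to be truncated or discarded although no function values are available.

Section 2 treats regular kernels, and Section 3 treats arbitrary ones. Section 4 explains why the assumptions are imposed on a box. Section 5 deals with saddle point problems.

To include (3) itself, we allow one block of variables with arbitrary geometry. Let
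$$X=X_0\times I_1\times\dots\times I_n,\qquad x=(x^0,x^1,\dots,x^n),$$
$$d(x)=d_0(x^0)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^n\psi_i(x^i).$$
Here $d_0$ is any differentiable convex function on a convex set $X_0$. The $I_i$ are open intervals, and the *kernels* $\psi_i\in C^2(I_i)$ satisfy $\psi_i''>0$. Either part may be absent. We write $V_i$ for the divergence of the $i$-th summand and $V_S=\sum_{i\in S}V_i$. The set $Q\subset X$ is convex, and the auxiliary minimization problems over $Q$ are assumed solvable.

Put $B=g-\mu\nabla d$. Our assumptions, all on $X$, are as follows.

* **(H1)** Inequality (1) holds. Equivalently, $B$ is monotone.
* **(H2)** $\langle g^0(x),x^0-y^0\rangle\le M_0\sqrt{2V_0(y,x)}$.
* **(H3)** $\sum_{i=1}^nB^i(x)^2/\psi_i''(x^i)\le M^2$.

For $n=0$ and $X=Q$ these are the assumptions of (3). The next lemma connects (H3) with Definition 1. Let $J(x,y)=d(x)+d(y)-2d(\frac{x+y}2)$.

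**Lemma 1.** (a) *A monotone operator $B$ with property (H3) satisfies, whenever $x^0=y^0$,*
$$\langle B(y),x-y\rangle\le M\min\left\{\sqrt{2V(y,x)},\ \sqrt{2V(x,y)},\ 2\sqrt{J(x,y)}\right\}.\tag{5}$$

(b) *Let $g$ satisfy (1) and (4) on $X$. After adding to each $\psi_i$ a linear function determined by $\psi_i$ alone, we have*
$$|\psi_i'|\le\beta_i\sqrt{\psi_i''},\qquad \mu^2\sum_i\beta_i^2\le M^2,\tag{6}$$
*and (H3) holds with constant $2M$.*

*Proof.* (a) Let $y_t=y+t(x-y)$ and $q(t)=\sum_i\psi_i''(y_t^i)(x^i-y^i)^2$. For every $t\in[0,1]$,
$$\langle B(y),x-y\rangle\le\langle B(y_t),x-y\rangle\le M\sqrt{q(t)}.$$
The quantities $V(y,x)$, $V(x,y)$ and $J(x,y)$ are the integrals of $q$ with weights $t$, $1-t$ and $\min\{t,1-t\}$. This gives (5).

(b) Letting $x\to y$ in (4) gives $\sum_ig^i(y)^2/\psi_i''(y^i)\le M^2$. Put $s_i=\sqrt{\psi_i''}$, and fix $y^0$ and points $a_i<b_i$ of $I_i$. Choose $y^i\in\{a_i,b_i\}$ independently, with probabilities proportional to $s_i(a_i)$ and $s_i(b_i)$.

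By (1), changing $y^i$ from $a_i$ to $b_i$ increases $g^i$ by at least $\mu(\psi_i'(b_i)-\psi_i'(a_i))$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\,\frac{g^i(y)^2}{\psi_i''(y^i)}\ge\mu^2\left(\frac{\psi_i'(b_i)-\psi_i'(a_i)}{s_i(a_i)+s_i(b_i)}\right)^2 .$$
Let $\beta_i$ be the supremum of the last fraction over $a_i<b_i$. Then $\mu^2\sum\beta_i^2\le M^2$.

The closed intervals with centres $\psi_i'(t)$ and radii $\beta_is_i(t)$ intersect pairwise, so they have a common point $c_i$. Subtracting $c_it$ from $\psi_i$ leaves $V$ unchanged and gives (6). The triangle inequality now gives (H3) with constant $2M$. ∎

**Example 1.** Let $Q$ be the open unit simplex and $\psi_i(t)=t\ln t-t$. With coordinatewise operations, consider the non-potential operator
$$g(x)=\mu\ln x-\frac{U\sqrt x}{\sqrt x}+Wx .$$
Here $U$ is symmetric with nonnegative entries and spectral norm at most 1, and $W$ is skew-symmetric with entries in $[-1,1]$.

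The middle term is the gradient of the convex function $-\sum U_{ij}\sqrt{x^ix^j}$, so (H1) holds. On the set $\sum x^i\le2$, condition (H3) holds with $M=3\sqrt2$ in every dimension, and this set suffices (Remark 2). In contrast, $g$ violates (2) for every finite constant. So does $B$ if $U$ has a nonzero off-diagonal entry.

Both methods use the same model. For $x\in Q$ and $b\in\mathbb R^n$ put
$$m_{x,b}(u)=\langle g^0(x),u^0-x^0\rangle+\mu V_0(u,x)+\sum_{i=1}^nb^i(u^i-x^i)+\mu\big(\Psi(u)-\Psi(x)\big).$$
Equivalently, $m_{x,b}(u)=\langle(B^0(x),b),u-x\rangle+\mu(d(u)-d(x))$. Since $\langle\nabla d(u),x-u\rangle\le d(x)-d(u)$,
$$\langle B(u),x-u\rangle\le\langle(B^0(x),b),x-u\rangle+\delta\quad\Longrightarrow\quad\langle g(u),x-u\rangle\le-m_{x,b}(u)+\delta .\tag{7}$$
Throughout, $\Lambda_k=k(k+1)/2$, the point $\widehat x$ is defined as in (3), and $C$ denotes absolute constants.

## 2. Mirror descent with truncation for regular kernels

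Monotonicity gives $\langle B(u),x-u\rangle\le\langle B(x),x-u\rangle$. We need to replace $u$ on the right by a more convenient point $u'$, even though $\langle B(x),u-u'\rangle$ may be huge. To do so, we apply monotonicity along a broken line that leaves $x$ towards $u'$ and turns gradually towards $u$.

**Lemma 2.** *Let $B$ be monotone on a convex set containing $x,u,u'$. Put $e=u-u'$ and $y(t,r)=x+t(u'-x)+re$. Suppose that*
$$|\langle B(y(t,r)),e\rangle|\le\Gamma/\sqrt r\qquad\text{for }\tfrac1{32}\le t\le\tfrac12,\ \ 0<r\le t.\tag{8}$$
*Then* $\langle B(u),x-u\rangle\le\langle B(x),x-u'\rangle+15\sqrt2\,\Gamma$.

*Proof.* Fix an integer $m\ge1$. For $j=0,\dots,m$ let
$$t_j=\frac1{32}+\frac{15j}{32m},\qquad r_j=\frac{j^3}{2m^3},\qquad y_j=y(t_j,r_j).$$
Since $r_j\le t_j$, these points lie in the triangle with vertices $x,u,u'$. Also $y_m=(x+u)/2$.

The successive edges of the broken line $x,y_0,\dots,y_m,u$ are positive multiples of $q_j=u'-x+\rho_je$, $j=-1,\dots,m$, where
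$$\rho_{-1}=0,\qquad\rho_j=\frac{16(3j^2+3j+1)}{15m^2}\quad(0\le j<m),\qquad\rho_m=1 .$$
The value of $\langle B,q_j\rangle$ at the end of an edge is at least its value at the beginning. Adding these inequalities gives
$$\langle B(u),x-u\rangle\le\langle B(x),x-u'\rangle-\sum_{j=0}^m(\rho_j-\rho_{j-1})\langle B(y_j),e\rangle .$$

The term $j=0$ tends to zero as $m\to\infty$, because $y_0$ does not depend on $m$. For $0<j<m$ we have $\rho_j-\rho_{j-1}=32j/(5m^2)$. By (8), these terms contribute at most
$$\frac{32\sqrt2}{5}\,\Gamma\sum_{j=1}^{m-1}(jm)^{-1/2}\le\frac{64\sqrt2}{5}\,\Gamma .$$
Finally, $|\rho_m-\rho_{m-1}|\le11/5$, so the last term contributes at most $11\sqrt2\,\Gamma/5$. ∎

For a kernel $\psi$ on $I$, a point $t\in I$ and a sign $\varsigma$, let $\ell_\varsigma(t)$ be the least $s>0$ with $\psi''(t+\varsigma s)=\psi''(t)/2$. Set $\ell_\varsigma(t)=\infty$ if there is no such $s$. Put $\tau_\varsigma(t)=\ell_\varsigma(t)\psi''(t)/2$.

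**Definition 2.** A kernel is *$A$-regular*, $A\ge1$, if
$$s\,\psi''(t+\varsigma s)\le A\,\ell_\varsigma(t)\,\psi''(t)\qquad\text{whenever }s\ge\ell_\varsigma(t)\text{ and }t+2\varsigma s\in I .$$

**Example 2.** If $1/\psi''$ is convex, then $\psi''(t)/\psi''(t+\varsigma s)\ge1+s/\ell_\varsigma$ for $s\ge\ell_\varsigma$, so $A=1$. This covers $t^2$, $e^t$, and $\psi''=t^{-a}$ with $a\ge1$, which includes the Shannon, Tsallis (order below 1) and Burg entropies. For the Shannon entropy, $\tau_+=1/2$ and $\tau_-=\infty$.

The kernels with $\psi''=(t(1-t))^{-a}$ on $(0,1)$, $a\ge1$, are $2^a$-regular. They include the Fermi–Dirac and Hellinger kernels. By symmetry it suffices to take $\varsigma=+1$. Then $(1+\ell_+/t)^a\ge2$, so by convexity $(1+s/t)^a\ge s/\ell_+$ for $s\ge\ell_+$. It remains to note that $1-t-s\ge(1-t)/2$.

**Algorithm 1.** Choose $z_0\in Q$. For $k=1,2,\dots$, with $h_k=\frac2{\mu(k+1)}$:

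1. Find $x_k\in\arg\min_{x\in Q}\{\Lambda_{k-1}V(x,z_{k-1})+k\Psi(x)\}$.
2. For each $i$, let $b_k^i$ be the point of $[-\tau_+(x_k^i)/h_k,\ \tau_-(x_k^i)/h_k]$ nearest to $B^i(x_k)$, where $\tau_\pm$ refer to $\psi_i$.
3. With $v_k=(g^0(x_k),b_k)$, find $z_k\in\arg\min_{x\in Q}\{h_k\langle v_k,x\rangle+V(x,x_k)\}$.

For $n=0$ one can take $x_k=z_{k-1}$, which is the method of [1]. Damping large gradients in multiplicative updates is familiar from online learning, see for example [11]. Here we show that the truncated vector belongs to an enlargement of $B$ in the sense of [12].

**Lemma 3.** *Let (H1) and (H3) hold, and let all kernels be $A$-regular. Write $x=x_k$, $b=b_k$, $h=h_k$. For every $u\in X$,*
$$\langle B(u),x-u\rangle\le\langle(B^0(x),b),x-u\rangle+241AhM^2,\tag{9}$$
$$\sum_{i=1}^n\big[hb^i(x^i-u^i)-V_i(u,x)\big]\le h^2M^2.\tag{10}$$

*Proof.* Abbreviate $B^i=B^i(x)$. Coordinates with $B^i=0$ need no attention. For the others let $\varsigma_i=-\operatorname{sign}B^i$, and let $\ell_i,\tau_i$ correspond to $x^i$ and $\varsigma_i$. Put $w_i=\varsigma_i(u^i-x^i)$.

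The $i$-th term of (10) is nonpositive for $w_i\le0$. For $0\le w_i\le\ell_i$ it is at most
$$h|b^i|w_i-\psi_i''(x^i)w_i^2/4\le h^2(b^i)^2/\psi_i''(x^i).$$
For $w_i\ge\ell_i$ it is nonincreasing in $w_i$, since $h|b^i|\le\tau_i$. Hence (10) follows from (H3).

For the truncated coordinates put $\epsilon_i=\max\{w_i-32\ell_i,0\}$ and $u'^i=u^i-\varsigma_i\epsilon_i$. In all other coordinates let $u'$ agree with $u$. Let $E=\sum\tau_i\epsilon_i$, summed over the truncated coordinates. For each of them,
$$B^i(x^i-u'^i)-b^i(x^i-u^i)=\Big(|B^i|-\frac{\tau_i}h\Big)(w_i-\epsilon_i)-\frac{\tau_i\epsilon_i}h\le\frac{16h(B^i)^2}{\psi_i''(x^i)}-\frac{\tau_i\epsilon_i}h .$$
Here we used $w_i-\epsilon_i\le64\tau_i/\psi_i''(x^i)$ and $\tau_i(|B^i|-\tau_i/h)\le h(B^i)^2/4$.

Now let $(t,r)$ be as in (8) and suppose $\epsilon_i>0$. The $i$-th coordinate of $y(t,r)$ is $x^i+\varsigma_is$ with $s=32\ell_it+r\epsilon_i$. Since $\ell_i\le s\le w_i/2$, regularity bounds $\psi_i''$ at that point by $2A\tau_i/(r\epsilon_i)$. By (H3) and the Cauchy–Schwarz inequality, (8) holds with $\Gamma=M\sqrt{2AE}$.

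By Lemma 2, the error term in (9) is at most
$$16hM^2-E/h+30M\sqrt{AE}\le(16+225A)hM^2 .\qquad∎$$

Fix $u\in Q$. The optimality condition in step 1 gives
$$\Lambda_kV(u,x_k)\le\Lambda_{k-1}V(u,z_{k-1})+k\big[\Psi(u)-\Psi(x_k)+V_0(u,x_k)\big].$$
The optimality condition in step 3, combined with (H2) and with (10) at the point $z_k$, gives
$$h_k\langle v_k,x_k-u\rangle\le V(u,x_k)-V(u,z_k)+h_k^2\big(M_0^2/2+M^2\big).$$
Multiply the second inequality by $k/h_k=\mu\Lambda_k$ and substitute the first. Using (7), (9) and $kh_k\le2/\mu$, we get
$$k\langle g(u),x_k-u\rangle\le\mu\Lambda_{k-1}V(u,z_{k-1})-\mu\Lambda_kV(u,z_k)+\frac{M_0^2+484AM^2}{\mu}.\tag{11}$$
Summing over $k$ and dividing by $\Lambda_N$ proves the following result.

**Theorem 1.** *Let (H1)–(H3) hold, and let all kernels be $A$-regular. For every $N\ge1$, Algorithm 1 satisfies*
$$\operatorname{Gap}(\widehat x)\le\frac{2\,(M_0^2+484AM^2)}{\mu(N+1)} .$$

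**Remark 1.** The method does not use $M_0$, $M$, $A$ or $N$. If $x_*$ is a strong solution, the left side of (11) is nonnegative at $u=x_*$. Hence $\mu V(x_*,z_N)$ obeys the same bound as the gap.

## 3. Smoothed dual averaging for arbitrary kernels

For a general kernel, a truncated step may make too little progress to pay for the truncation. We therefore discard the offending coordinates and pay with a small part of the accumulated strong convexity. We also smooth those coordinates more strongly, so that each is discarded only $O(\ln 2n)$ times.

The scheme is a form of dual averaging [13]. The smoothing follows the construction of the entropic barrier [14]. Weakening a regularizer to gain a negative Bregman term is an idea from bandit learning [15].

In this section $n\ge1$ and the projections $P_i\subset I_i$ of $Q$ are bounded intervals. Coordinates that are constant on $Q$ are frozen and omitted.

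For a convex function $F$ on a bounded interval $P$ and a *temperature* $T>0$, put
$$[F]_T(t)=\sup_{p\in\mathbb R}\Big\{pt-T\ln\frac1{|P|}\int_Pe^{(ps-F(s))/T}ds\Big\}.$$
This function is convex, smooth inside $P$, and infinite at the endpoints. At an interior point $x$ the supremum is attained at $p=[F]_T'(x)$. The random variable $\xi$ with density proportional to $e^{(ps-F(s))/T}$ then has mean $x$. We call it the variable *associated* with $x$.

The following properties come from the definition and Jensen's inequality.

* **(S1)** $[F]_T$ is nondecreasing in $F$ and in $T$, and $[0]_T\ge0$.
* **(S2)** Smoothing commutes with adding an affine function. Hence $[F+\chi]_T\ge[F]_T+\chi$ for convex $\chi$.
* **(S3)** With $x,p,\xi$ as above and any other convex function $F^+$,
$$[F^+]_T(t)\ge[F]_T(x)+p(t-x)-T\ln\mathbb E\,e^{(F(\xi)-F^+(\xi))/T}.$$
* **(S4)** If $\zeta$ is uniform on a subinterval of length $\rho|P|$, then $[F]_T(\mathbb E\zeta)\le\mathbb EF(\zeta)+T\ln(1/\rho)$.

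For $F(x)=F^0(x^0)+\sum_iF^i(x^i)$ we write $\widetilde F=F^0+\sum_i[F^i]_{T_i}$, using the current temperatures.

**Algorithm 2.** Put $\eta=M^2/\mu$, $\gamma=1/(200+2\log_2n)$, $F_0=0$ and $T_i=\eta/n$. For $k=1,2,\dots$:

1. Let $G=F_{k-1}+\mu k\Psi$ and find $x_k\in\arg\min_Q\widetilde G$. Let $\sigma_i$ be the standard deviation of the variable associated with $x_k^i$.
2. Put $a_i=k|B^i(x_k)|\sigma_i/T_i$ and $S_k=\{i:a_i>1/100\}$. Set $b_k^i=0$ for $i\in S_k$, and $b_k^i=B^i(x_k)$ otherwise.
3. Set $F_k=F_{k-1}+k\,m_{x_k,b_k}-\gamma\mu\Lambda_kV_{S_k}(\cdot,x_k)$.
4. Double $T_i$ for every $i\in S_k$.

We first find the cost of discarding coordinates.

**Lemma 4.** *Let (H1) and (H3) hold, and let $x,u\in X$ and $S\subset\{1,\dots,n\}$. Let $b^i=0$ for $i\in S$ and $b^i=B^i(x)$ otherwise. Then*
$$\langle B(u),x-u\rangle\le\langle(B^0(x),b),x-u\rangle+30M\sqrt{2V_S(u,x)} .$$

*Proof.* Let $u'$ agree with $x$ on $S$ and with $u$ elsewhere, and put $e=u-u'$. The function $\chi(r)=V_S(x+re,x)$ is convex, with $\chi(0)=\chi'(0)=0$ and $\chi(1)=V_S(u,x)$.

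Take $y=y(t,r)$ as in (8). The points $y-re$ and $y+(1-r)e$ belong to $X$, because $X$ is a product. By (5),
$$\langle B(y),-re\rangle\le M\sqrt{2\chi(r)}\le M\sqrt{2r\chi(1)},$$
$$\langle B(y),(1-r)e\rangle\le M\sqrt{2\big(\chi(1)-\chi(r)-(1-r)\chi'(r)\big)}\le M\sqrt{2\chi(1)} .$$
Since $r\le1/2$, condition (8) holds with $\Gamma=2M\sqrt{\chi(1)}$. Lemma 2 completes the proof. ∎

We use three standard facts about a real random variable $\xi$ with mean 0, variance 1 and log-concave density $f$ [16, Section 5]:
$$f\le1,\qquad\mathbb P(\xi\ge0)\ge1/e,\qquad\mathbb P(|\xi|>t)\le e^{1-t}.$$

**Lemma 5.** *Let $\xi$ have density $e^{-w}$ on an interval, where $w$ is convex and differentiable. Let $x$ be its mean, $\sigma$ its standard deviation, and $V_w$ the divergence of $w$. Then the points $x\pm\sigma/10$ lie inside the interval, and*
$$V_w(x\pm\sigma/10,\,x)\le6,\qquad\ln\mathbb E\,e^{V_w(\xi,x)/100}\le C,$$
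$$\ln\mathbb E\,e^{a(\xi-x)/\sigma}\le Ca^2\quad\text{for }|a|\le1/100 .$$

*Proof.* We may take $x=0$ and $\sigma=1$. By the facts above and Chebyshev's inequality,
$$\mathbb P(0.1<\xi<3)\ge1/e-1/10-1/9>0.15 .$$
So $f=e^{-w}$ exceeds $1/20$ somewhere in $(0.1,3)$, and likewise somewhere in $(-3,-0.1)$. By convexity, $0\le w\le3$ on $[-0.1,0.1]$. Hence $|w'(0)|\le30$, and the first bound follows.

The tail estimate gives $\mathbb Ee^{|\xi|/2}\le C$. This implies the third bound by Taylor's formula. Finally, $V_w(s,0)\le w(s)+30|s|$, so Hölder's inequality gives
$$\mathbb Ee^{V_w(\xi,0)/100}\le\int f^{0.99}e^{0.3|s|}ds\le\big(\mathbb Ee^{31|\xi|/99}\big)^{0.99}\Big(\int e^{-|s|}ds\Big)^{0.01}\le C.\qquad∎$$

**Lemma 6.** *Let (H1) and (H3) hold. At iteration $k$, for $i\ge1$, each of the functions $G^i$ and $F_k^i$ is an affine function plus $\omega\psi_i$ with $\omega\ge\mu\Lambda_k/2$. Before step 4,*
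$$\sum_{i:\,a_i>\alpha}T_i\le\frac{4800\,\eta}{\alpha^2}\quad\text{for all }\alpha>0,\qquad\sum_iT_i\le2^{26}k\eta.\tag{12}$$

*Proof.* We show by induction that each index is discarded at most $K=27+\log_2n$ times. Suppose this holds before iteration $k$. Then the coefficient $\omega_i$ of $\psi_i$ in $G^i$ is at least $\mu\Lambda_k(1-\gamma K)\ge\mu\Lambda_k/2$.

Let $S=\{i:a_i>\alpha\}$ and $T_S=\sum_{i\in S}T_i$. Form $z$ from $x_k$ by moving each coordinate $i\in S$ by $\sigma_i/10$ in the direction of the sign of $B^i(x_k)$. Apply Lemma 5 with $V_w=\omega_iV_i/T_i$. It shows that $z\in X$ and $V(z,x_k)\le12T_S/(\mu\Lambda_k)$. By (5) and $k^2\le2\Lambda_k$,
$$\frac{\alpha T_S}{10}\le k\langle B(x_k),z-x_k\rangle\le\sqrt{48\,\eta T_S}.$$
This is the first bound in (12).

In particular, $\sum_{i\in S_k}T_i<2^{26}\eta$. An index discarded $j$ times has $T_i=2^j\eta/n$, so it can be discarded again only if $j<26+\log_2n$. This completes the induction and gives the claim about $F_k^i$. The total temperature starts at $\eta$ and grows by less than $2^{26}\eta$ per iteration, which proves the second bound in (12). ∎

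Let $P_i'$ be obtained from $P_i$ by removing a piece of length $|P_i|/(4n)$ at each end, and put
$$R=\sum_{i=1}^n\Big(\sup_{P_i'}\psi_i-\inf_{P_i}\psi_i\Big)<\infty .$$

**Theorem 2.** *Let (H1)–(H3) hold with arbitrary kernels, and let the $P_i$ be bounded. For every $N\ge1$, Algorithm 2 satisfies*
$$\operatorname{Gap}(\widehat x)\le\frac{2\,(M_0^2+CM^2\mathcal L)}{\mu(N+1)},\qquad\mathcal L=\ln\Big(2nN\Big(1+\frac{\mu^2R}{M^2}\Big)\Big).$$

*Proof.* Fix $u\in Q$.

*Step 1: the model bounds the gap.* Write $D=V_{S_k}(u,x_k)$. By Lemma 4 and (7),
$$k\langle g(u),x_k-u\rangle\le F_{k-1}(u)-F_k(u)-\gamma\mu\Lambda_kD+30kM\sqrt{2D}.$$
The last two terms add up to at most $900\eta/\gamma$. Therefore
$$\Lambda_N\langle g(u),\widehat x-u\rangle\le-F_N(u)+900N\eta/\gamma.\tag{13}$$

*Step 2: the smoothed minimum decreases slowly.* Let $\Phi_k=\inf_Q\widetilde F_k$, with the temperatures after step 4. Then $\Phi_0\ge0$. At iteration $k$, property (S2) gives
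$$\widetilde G(x_k)-\mu k\Psi(x_k)\ge\Phi_{k-1}.$$

By (S1), doubling temperatures can only increase $\widetilde F_k$, so we estimate it with the old ones. Apart from the constant $-\mu k\psi_i(x_k^i)$, the difference $F_k^i-G^i$ equals $kB^i(x_k)(\cdot-x_k^i)$ for $i\notin S_k$. For $i\in S_k$ it equals $-\gamma\mu\Lambda_kV_i(\cdot,x_k)$, and $\gamma\mu\Lambda_k/\omega_i\le2\gamma\le1/100$.

Apply (S3) and Lemma 5 to each coordinate, and recall that $G^0-\mu\Lambda_{k-1}d_0$ is affine. For $y\in Q$ we obtain
$$\begin{aligned}\widetilde F_k(y)\ge{}&\Phi_{k-1}+\langle\nabla\widetilde G(x_k),y-x_k\rangle+\big[k\langle g^0(x_k),y^0-x_k^0\rangle+\mu\Lambda_kV_0(y,x_k)\big]\\&-C\sum_iT_i\min\{a_i,1/100\}^2 .\end{aligned}$$
The gradient term is nonnegative by the choice of $x_k$. By (H2), the bracket is at least $-\frac k{k+1}M_0^2/\mu$.

For the last sum, split the following integral at $\alpha=1/(100\sqrt k)$ and use the two bounds in (12):
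$$\sum_iT_i\min\{a_i,1/100\}^2=\int_0^{1/100}2\alpha\sum_{i:\,a_i>\alpha}T_i\,d\alpha\le C\eta\ln(2k).$$
Summing over $k$ gives
$$-\Phi_N\le\big(N-\tfrac12\big)M_0^2/\mu+CN\eta\ln(2N).\tag{14}$$

*Step 3: the model at a central point.* For each $i$, choose two points of $Q$ whose $i$-th coordinates lie in the lowest and highest quarters of $P_i$. Let $c$ be the average of these $2n$ points. Then $c^i$ is at distance at least $3|P_i|/(8n)$ from both ends of $P_i$.

Let $\zeta^0=c^0$. Let $\zeta^i$ be uniform on the interval of length $|P_i|/(4n)$ centred at $c^i$, so that $\zeta^i\in P_i'$. We bound $\mathbb E\,m_{x_k,b_k}(\zeta)$ in two parts.

Apply (1) to $x_k$ and $(c^0,x_k^1,\dots,x_k^n)$, and then (H2) at the latter point. This gives
$$\langle g^0(x_k),c^0-x_k^0\rangle+\mu V_0(c,x_k)\le M_0\sqrt{2V_0(x_k,c)}-\mu V_0(x_k,c)\le\frac{M_0^2}{2\mu}.$$

Next put $Y=\sum_i(\psi_i(x_k^i)-\inf_{P_i}\psi_i)$. Form $c'$ from $x_k$ by replacing the scalar coordinates outside $S_k$ with those of $c$. Then $J(c',x_k)\le Y+R$, and (5) gives
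$$\sum_ib_k^i(c^i-x_k^i)+\mu\big(\mathbb E\Psi(\zeta)-\Psi(x_k)\big)\le2M\sqrt{Y+R}+\mu(R-Y)\le\eta+2\mu R .$$
Consequently,
$$\mathbb EF_N(\zeta)\le\Lambda_N\big(M_0^2/(2\mu)+\eta+2\mu R\big).\tag{15}$$

*Step 4: removing the smoothing.* Let $\theta^{-1}=3N^2(1+\mu^2R/M^2)$. The random point $(1-\theta)u+\theta\zeta$ has its mean in $Q$. By (S4) and the convexity of $F_N$ (Lemma 6),
$$\Phi_N\le(1-\theta)F_N(u)+\theta\,\mathbb EF_N(\zeta)+\ln(4n/\theta)\sum_iT_i .$$
Here $\sum_iT_i\le2^{26}(N+1)\eta$. Using (14), (15) and $\Lambda_N\le N^2$, we find
$$-(1-\theta)F_N(u)\le\big(N-\tfrac13\big)M_0^2/\mu+CN\eta\mathcal L .$$
Since $N-\frac13\le(1-\theta)N$, it follows that $-F_N(u)\le NM_0^2/\mu+CN\eta\mathcal L$. Substituting this into (13) and dividing by $\Lambda_N$ proves the theorem. ∎

For weakly bounded operators the parameter $R$ disappears.

**Corollary.** *Let $d=\Psi$, and let $g$ be relatively $\mu$-strongly monotone and weakly relatively $M$-bounded on the box $X$. Normalize the kernels as in Lemma 1(b). For every bounded convex $Q\subset X$, Algorithm 2 with $2M$ in place of $M$ gives*
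$$\operatorname{Gap}(\widehat x)\le\frac{CM^2\ln(2nN)}{\mu(N+1)} .$$
*If the kernels are $A$-regular, Algorithm 1 gives $\operatorname{Gap}(\widehat x)\le CAM^2/(\mu(N+1))$, and $Q$ may be unbounded.*

*Proof.* By Lemma 1(b), it only remains to bound $R$. Inequality (6) gives $(1/\psi_i')'\le-\beta_i^{-2}$ wherever $\psi_i'\ne0$. Integrating, we get
$$-\frac{\beta_i^2}{t-\inf P_i}\le\psi_i'(t)\le\frac{\beta_i^2}{\sup P_i-t}.$$
A second integration gives $R\le\ln(4n)\sum\beta_i^2\le M^2\ln(4n)/\mu^2$. ∎

**Remark 2.** Suppose $d=\Psi$, $I_i=(0,\infty)$, and $Q$ lies in the unit simplex. Every point at which the proofs of Theorems 1 and 2 use (H1) or (H3) is bounded coordinatewise by a sum of two points of $Q$. For the point $z$ of Lemma 6 this follows from $\sigma_i/10<x_k^i$. It therefore suffices to assume (H1) and (H3) where $\sum x^i\le2$.

## 4. A lower bound without the product structure

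Unlike (2), our assumptions are imposed on a box containing $Q$. Imposing them on $Q$ alone is insufficient, even for 1-regular kernels. The proof uses a resisting oracle in the manner of [17].

**Proposition.** *For every $N\ge1$ there exist a polytope $Q\subset\mathbb R^n$ with $n\le256(N+1)^4$, a separable $d$ with 1-regular kernels, and $\mu\ge1/(5\ln n)$ with the following property. Every deterministic method that evaluates the operator at $N$ points of $Q$ returns a point with gap greater than $1/4$ for some operator satisfying (1), (4) and (H3) on $Q$ with $M=2$.*

*Proof.* Take a prime $p$ with $8(N+1)^2\le p\le16(N+1)^2$, and index the $n=p^2$ coordinates by $(a,b)\in\mathbb F_p^2$. For a polynomial $\pi$ over $\mathbb F_p$ of degree at most $N$, let $e_\pi$ be the indicator vector of its graph. Let $Q$ be the convex hull of these vectors. On $Q$ we have $\sum_bx^{a,b}=1$ for every $a$.

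Distinct polynomials agree at no more than $N$ points. Hence, for all $x\in Q$ and all $a$,
$$l_\pi(x):=\langle e_\pi,x\rangle/p\le x^{a,\pi(a)}+N/p.\tag{16}$$

Define the kernels by $\psi_{a,b}'(t)=\theta_a\ln(t+1/p)$. Here $\theta_a=8(N+1)/p$ for $a=1,\dots,N+1$, and $\theta_a=1/p$ otherwise, so $\sum_a\theta_a\le2$. Put $\mu=1/(10\ln p)$, $c_k=3(N+2-k)/p$, and
$$f_\pi(x)=\max\Big\{-l_\pi(x),\ \max_{1\le k\le N+1}\big(c_k-2x^{k,\pi(k)}\big)\Big\}.$$
Let $B$ be the gradient of the first active piece, and let $g=B+\mu\nabla d$. Then (1) holds.

If piece $k$ is active, (16) gives $x^{k,\pi(k)}+1/p\le4(N+1)/p$, so the sum in (H3) is at most 2. If $-l_\pi$ is active, that sum is at most $\sum_a2/(p^2\theta_a)\le2$. The corresponding sum for $\mu\nabla d$ is at most $4\mu^2\ln^2p=1/25$. Thus $g$ has local norm below 2, and (4) follows as in Lemma 1(a).

Treat the output $\widehat x$ as query number $N+1$. At the $k$-th query choose $\pi(k)$ with $x_k^{k,\pi(k)}\le1/p$. Piece $k$ then strictly exceeds $-l_\pi$ and all later pieces, so the answer depends only on $\pi(1),\dots,\pi(k)$. By interpolation, some polynomial takes all $N+1$ chosen values.

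At $u=(\widehat x+e_\pi)/2$ we have $u^{k,\pi(k)}\ge1/2$ for every $k$, so only $-l_\pi$ is active. By (16), $l_\pi(\widehat x)\le(N+1)/p\le1/16$. Therefore
$$\langle g(u),\widehat x-u\rangle\ge\frac{1-l_\pi(\widehat x)}2-2\mu\ln p\ge\frac{15}{32}-\frac15>\frac14 .\qquad∎$$

## 5. Estimates for relatively strongly convex-concave saddle point problems

Suppose that $x=(x_{\rm I},x_{\rm II})$, that $X$ and $Q$ split into the corresponding products, and that $d=d_{\rm I}+d_{\rm II}$. Consider
$$f(x_{\rm I},x_{\rm II})=f_0(x_{\rm I},x_{\rm II})+\mu d_{\rm I}(x_{\rm I})-\mu d_{\rm II}(x_{\rm II}),$$
where $f_0$ is convex-concave on $X$. Let $B=(B_{\rm I},B_{\rm II})$ consist of a subgradient of $f_0$ in $x_{\rm I}$ and a subgradient of $-f_0$ in $x_{\rm II}$. Assume (H2) and (H3) for $g=B+\mu\nabla d$.

Fix $x$. The convex function $\varphi(u)=f_0(u_{\rm I},x_{\rm II})-f_0(x_{\rm I},u_{\rm II})$ vanishes at $x$. Its subgradient $(B_{\rm I}(u_{\rm I},x_{\rm II}),B_{\rm II}(x_{\rm I},u_{\rm II}))$ equals $B(x)$ at $u=x$ and satisfies (H3) with constant $\sqrt2M$.

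For the points $u'$ of Lemmas 3 and 4, this subgradient therefore satisfies (8) with $\sqrt2\,\Gamma$. Hence
$$-\varphi(u)\le-2\varphi\big(y(\tfrac12,\tfrac12)\big)\le-2\varphi\big(y(\tfrac12,0)\big)+2\int_0^{1/2}\frac{\sqrt2\,\Gamma}{\sqrt r}\,dr\le\langle B(x),x-u'\rangle+4\Gamma .$$
So both lemmas hold with $-\varphi(u)$ in place of $\langle B(u),x-u\rangle$.

Moreover,
$$f(x_{\rm I},u_{\rm II})-f(u_{\rm I},x_{\rm II})=-\varphi(u)+\mu\big(d(x)-d(u)\big).$$
The left side is convex in $x$, and it can replace $\langle g(u),x-u\rangle$ in (7), (11) and (13). Thus the right sides of Theorems 1 and 2 also bound the duality gap
$$\sup_{u\in Q}\big[f(\widehat x_{\rm I},u_{\rm II})-f(u_{\rm I},\widehat x_{\rm II})\big].$$

## 6. Conclusion

For separable prox-functions on a box, relative boundedness in the theorem of [1] can be replaced by its weak form. The cost is a constant factor for regular kernels and a factor $O(\ln(2nN))$ for arbitrary ones. This holds for general monotone operators and for the duality gap of saddle point problems. Section 4 shows that no such statement is possible in arbitrary geometry.

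We have not optimized the absolute constants, which are large. Algorithm 2 also requires one-dimensional integration and a bound on $M$. We do not know whether its logarithmic factor is necessary.
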